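# An Optimal Deterministic Method for Finite Families of Quasi-Nonexpansive Mappings with Error Bounds and Its Application to Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations a deterministic method needs to approximate a common fixed point of $m$ quasi-nonexpansive mappings of a Hilbert space. Suppose that each mapping satisfies a linear error bound with known modulus $\gamma\le1$, and that a common fixed point lies within a known distance $R$. We give a method that finds a point within $\varepsilon\le R$ of every fixed point set with $O(mR/\varepsilon+R^2/(\gamma\varepsilon)^2)$ evaluations, in place of the usual $O(mR^2/(\gamma\varepsilon)^2)$. If the sets are also linearly regular with known constant $\kappa$, a restarted version converges in norm and spends $O(m\kappa+\kappa^2/\gamma^2)$ evaluations to halve its error estimate. In infinite dimension, for $m\ge2$, $\varepsilon\le R/32$ and $\kappa\ge8$, both bounds are optimal among deterministic methods up to absolute constants. Applications are given to pseudo-monotone variational inequalities with an error bound, to averages of bounded monotone operators, and to averages and maxima of Lipschitz convex functions.

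*Mathematics Subject Classification:* 47H09, 47J25, 90C25, 90C60.

*Key words and phrases:* Quasi-nonexpansive mapping, Fixed Point Problem, Variational Inequality Problem, evaluation complexity.

## 1. Introduction

Many equilibrium and optimization models consist of a large number of conditions, each of which is easy to examine separately. Algorithms for such models usually treat one condition at a time. It is therefore important to know how the total work must grow with the number of conditions.

Let $\Sigma$ be a real Hilbert space and $Q\subset\Sigma$ a nonempty closed convex set. The Variational Inequality Problem (VIP) for an operator $G$ asks for $\zeta^*\in Q$ with

$$\langle G(\zeta^*),\zeta-\zeta^*\rangle\ge0,\quad\forall\zeta\in Q. \tag{1}$$

Its solution set is denoted by $VI(Q,G)$. The common Fixed Point Problem for quasi-nonexpansive mappings $\Phi_1,\dots,\Phi_m$ asks for a point of $\Omega=\bigcap_iF(\Phi_i)$, where $F(\Phi_i)$ is the fixed point set of $\Phi_i$. Tseng's extragradient step [13] turns a Lipschitz pseudo-monotone VIP into one more member of such a family.

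Recently, Patel and Shukla [9], extending work of Singh and Chandok [10], combined Tseng's step with double inertia and a Mann-type iteration that applies the $\Phi_i$ cyclically. Their result concerns weak convergence and gives no rate. It raises the question of how efficiently a deterministic method can process a finite family, and whether inertia or another control can help.

Rates are usually studied under two hypotheses [3, 4]. The first is the *error bound*

$$\|\zeta-\Phi_i(\zeta)\|\ge\gamma\,d(\zeta,F(\Phi_i)),\quad i=1,\dots,m, \tag{2}$$

with $0<\gamma\le1$. The second is *linear regularity*,

$$d(\zeta,\Omega)\le\kappa\max_i d(\zeta,F(\Phi_i)), \tag{3}$$

with $\kappa\ge1$. Under (2), the classical Fejér argument shows that $O(R^2/(\gamma\varepsilon)^2)$ Mann steps with a most violated mapping give a point within $\varepsilon$ of every $F(\Phi_i)$. Here $R$ bounds the initial distance to $\Omega$. Finding that mapping costs $m$ evaluations, so the bound is multiplied by $m$. Cyclic control avoids the search, but even for linear projections it can be slower than random control by a factor of order $m^2$ [5, 12].

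The same product appears in the minimization of an average of $m$ Lipschitz convex functions. The cyclic subgradient method uses $O(m/\varepsilon^2)$ subgradients, whereas random sampling uses $O(1/\varepsilon^2)$ [7]. The known deterministic lower bounds have orders $1/\varepsilon^2$ [8] and $m/\varepsilon$ [14]. Woodworth and Srebro [14] attain the latter with exact proximal mappings. Communication sliding [6] works with subgradients and needs only $O(1/\varepsilon)$ rounds, but it uses $O(1/\varepsilon^2)$ subgradients of *each* function. For a maximum of $m$ functions, a randomized method attains $m\varepsilon^{-2/3}+\varepsilon^{-2}$ up to logarithms [1]. To our knowledge, $m/\varepsilon^2$ has remained the best dimension-free deterministic bound for both problems.

We show that the factor $m$ need not multiply $1/\varepsilon^2$. Our main contributions are as follows.

1. Under (2), we reach distance $\varepsilon$ from every $F(\Phi_i)$ with $O(mR/\varepsilon+R^2/(\gamma\varepsilon)^2)$ evaluations. Under (2) and (3), we reach distance $\varepsilon$ from $\Omega$ with $O((m\kappa+\kappa^2/\gamma^2)\log(R/\varepsilon))$ evaluations. The constants $R,\gamma,\kappa$ are assumed known. The mappings may be discontinuous.
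2. Both bounds are optimal for deterministic methods in infinite dimension, when $m\ge2$, $\varepsilon\le R/32$ and $\kappa\ge8$. Thus no deterministic choice of inertia, step sizes or control improves their order.
3. We obtain the deterministic bound $O(m/\varepsilon+1/\varepsilon^2)$, on bounded sets, for averages and maxima of Lipschitz convex functions and for the gap of a VIP given by an average of bounded monotone operators. For the two minimization problems this is optimal in high dimension. For averages, the cyclic control of [9] suffices.

The main idea is to avoid testing one point against all the mappings. Each mapping accepts its own points, and we steer the search so that the $m$ averages of accepted points nearly coincide. The deviation variables used for steering come from consensus splitting, as in Spingarn [11]. In place of the $m$ proximal subproblems of such a splitting, we run a single sequence of projected steps, shared by all the mappings, and analyze it by the regret estimate of Zinkevich [15]. The moving barrier that controls the largest deviation is in the spirit of [2].

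Section 2 collects the preliminaries. Section 3 contains the algorithms and their analysis. Section 4 gives two examples that prove optimality.

## 2. Preliminaries

We write $P_{\mathcal E}$ for the metric projection onto a nonempty closed convex set $\mathcal E$, and $B(\zeta,R)$ for a closed ball. A mapping $G$ is called

1. monotone if $\langle G(\zeta)-G(\eta),\zeta-\eta\rangle\ge0$ for all $\zeta,\eta$;
2. pseudo-monotone if $\langle G(\zeta),\eta-\zeta\rangle\ge0$ implies $\langle G(\eta),\eta-\zeta\rangle\ge0$;
3. quasi-nonexpansive if $F(G)\ne\emptyset$ and $\|G(\zeta)-u\|\le\|\zeta-u\|$ for all $\zeta\in\Sigma$ and $u\in F(G)$.

The fixed point set of a quasi-nonexpansive mapping is closed and convex.

An *evaluation* is the computation of $\Phi_i(\zeta)$ for one index and one point. A *deterministic method* chooses each pair $(i,\zeta)$, and finally its output, as an arbitrary function of the earlier answers. Constants in $O(\cdot)$ are absolute.

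**Lemma 2.1.** *Let $u\in\mathcal E$ and $\zeta,g\in\Sigma$. Then*

1. $\langle\zeta-P_{\mathcal E}\zeta,\,u-P_{\mathcal E}\zeta\rangle\le0$;
2. $\|P_{\mathcal E}(\zeta-g)-u\|^2\le\|\zeta-u\|^2-2\langle g,\zeta-u\rangle+\|g\|^2$;
3. *if $\Phi$ is quasi-nonexpansive and $u\in F(\Phi)$, then*
$$\big\|P_{\mathcal E}\big(\tfrac12(\zeta+\Phi(\zeta))\big)-u\big\|^2\le\|\zeta-u\|^2-\tfrac14\|\zeta-\Phi(\zeta)\|^2 .$$

These are standard consequences of the characterization of $P_{\mathcal E}$, its nonexpansiveness and the parallelogram law. The next lemma is also known; compare [13] and [9, (10)].

**Lemma 2.2.** *Let $G:\Sigma\to\Sigma$ be pseudo-monotone and $L$-Lipschitz, with $VI(Q,G)\neq\emptyset$. Put*

$$\xi=P_Q\Big(\zeta-\frac{G(\zeta)}{2L}\Big),\qquad \Phi_0(\zeta)=\xi-\frac{G(\xi)-G(\zeta)}{2L}.$$

*Then $\Phi_0$ is quasi-nonexpansive, $F(\Phi_0)=VI(Q,G)$, and $\|\zeta-\Phi_0(\zeta)\|\ge\frac12\|\zeta-\xi\|$.*

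*Proof.* Let $\omega=\Phi_0(\zeta)$. Since $\|\omega-\xi\|\le\frac12\|\zeta-\xi\|$, the stated inequality holds, and $\omega=\zeta$ exactly when $\xi=\zeta$, that is, when $\zeta\in VI(Q,G)$. For $u\in VI(Q,G)$, pseudo-monotonicity gives $\langle G(\xi),\xi-u\rangle\ge0$. With Lemma 2.1(1) this yields $\langle\zeta-\omega,\xi-u\rangle\ge0$. Hence

$$\|\zeta-u\|^2-\|\omega-u\|^2=\|\zeta-\xi\|^2-\|\omega-\xi\|^2+2\langle\zeta-\omega,\xi-u\rangle\ge0.\qquad\square$$

## 3. Main Results

**Condition 3.1.**

(C1) *$\mathcal E\subset\Sigma$ is closed and convex, with diameter at most $D$.*

(C2) *$\Phi_1,\dots,\Phi_m:\Sigma\to\Sigma$ are quasi-nonexpansive.*

(C3) *$\mathcal E\cap\Omega\ne\emptyset$.*

We state the algorithm for $D=1$ and $m\ge K$, where $K$ is its accuracy parameter. In general, one first divides all lengths by $D$. If $m<K$, one also repeats mappings until the list has $K$ members.

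**Algorithm 3.2.** *Choose an integer $K\ge1$ and $\delta>0$, and put $\theta=1/40$. Start with $\zeta=a\in\mathcal E$, time $t=0$, level $\rho=1$, deviations $w_i=0$ and deadlines $\tau_i=0$.*

**Step 1:** *Visit, in increasing order, each index $i$ with $\tau_i=t$. In a visit, first repeat*

$$\zeta\leftarrow P_{\mathcal E}\big(\tfrac12(\zeta+\Phi_i(\zeta))\big)\quad\text{while }\|\zeta-\Phi_i(\zeta)\|>\delta. \tag{4}$$

*Then set*

$$\begin{cases} y_i=\zeta,\quad g_i=\theta(2w_i+y_i-a),\\ h_i=\rho-\|w_i\|^2,\quad \tau_i=t+h_i,\\ \zeta\leftarrow P_{\mathcal E}(y_i-g_i/m).\end{cases} \tag{5}$$

**Step 2:** *Compute*

$$p=\frac1m\sum_i\frac1{h_i},\quad z=\frac1m\sum_i\frac{g_i}{h_i},\quad b=P_{\mathcal E}(a+2z),\quad \Delta=\min\{K,\tau_1,\dots,\tau_m\}-t.$$

**Step 3:** *Update*

$$w_i\leftarrow w_i+\theta\Delta(y_i-b)\ \ (1\le i\le m),\qquad a\leftarrow a+\tfrac\Delta2(b-a),\qquad t\leftarrow t+\Delta .$$

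*If $p>4$, increase $\rho$ by $3\theta\Delta$. If $t<K$, return to Step 1. Otherwise output $\bar\zeta=\frac1K\sum\Delta\,b$, the sum being over all executions of Step 2.*

**Remark 3.1.** (R1) The vector $w_i$ records the accumulated disagreement between the points accepted by $\Phi_i$ and the common points $b$. An index is visited more often as $\|w_i\|^2$ approaches $\rho$. The level $\rho$ rises only when visits become too frequent.

(R2) The vector $w_i$ is needed only at visits to $i$, where it can be recovered from the running sum of $\Delta\,b$. The sums $p$ and $z$ can be updated term by term. Hence the method needs $O(1)$ vector operations and projections per evaluation. It stores $O(\max\{m,K\})$ vectors.

The following theorem requires no error bound.

**Theorem 3.3.** *Suppose Condition 3.1 holds, and let*

$$A_i=\{\zeta\in\mathcal E:\|\zeta-\Phi_i(\zeta)\|\le\delta\}.$$

*Then Algorithm 3.2 stops after at most*

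$$6K\max\{m,K\}+9D^2/\delta^2$$

*evaluations, and its output $\bar\zeta\in\mathcal E$ satisfies*

$$\max_{1\le i\le m}d(\bar\zeta,\operatorname{conv}A_i)\le57D/K .$$

*Proof.* We may assume $D=1$ and $m\ge K$. Fix $u\in\mathcal E\cap\Omega$.

Each execution of Steps 2 and 3 corresponds to a time interval $[t,t+\Delta)$. On it we regard $a,b,p,z,y_i,h_i$ as constant, with their values in Step 2, and interpolate $\rho$ and $w_i$ linearly. A visit at time $t_0$ starts a *hold* $I=[t_0,t_0+h]$, where $h$ is the new value of $h_i$.

Follow the algorithm until $t=K$ or $\rho=2$, shortening the last interval if necessary, and call this time $T$. Part 1 shows that it is reached. For the analysis only, we then continue Steps 2 and 3 until all holds have expired. In this continuation there are no visits, $\rho$ is frozen, and $K$ is omitted from the minimum. An index is omitted from the sums, the minimum and the updates once its hold has expired. Integrals without limits are over this whole process.

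*Part 1: the number of visits.* Put $\sigma_i(t)=\rho(t)-\|w_i(t)\|^2$. We argue by induction over the intervals. While $\sigma_i>0$ we have $\|w_i\|<\sqrt2$. Since $\|y_i-b\|\le1$, it follows that

$$\Big|\frac d{dt}\|w_i\|^2\Big|\le2\sqrt2\,\theta\le3\theta. \tag{6}$$

Thus $-3\theta\le\sigma_i'\le6\theta$. A hold of length $h$ starts with $\sigma_i=h$, so throughout it

$$(1-3\theta)h\le\sigma_i(t)\le(1+6\theta)h. \tag{7}$$

In particular $\sigma_i$ stays positive, every hold has $0<h\le2$, and $\Delta\le2$. Hence $a$ stays in $\mathcal E$.

Let $q(t)=\frac1m\sum_i1/\sigma_i(t)$, which is continuous up to time $T$, with $q(0)=1$. On an interval with $p\le4$, (7) gives $q\le4/(1-3\theta)$. On an interval with $p>4$ we have $\rho'=3\theta$, so by (6) every $\sigma_i$ is nondecreasing and $q$ is nonincreasing. Therefore $q\le4/(1-3\theta)$ throughout, and (7) gives

$$p\le\frac{4(1+6\theta)}{1-3\theta}<5. \tag{8}$$

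This persists after $T$, when terms are only removed from $p$.

By (8), every hold has length at least $1/(5m)$. Each loop (4) is finite by Lemma 2.1(3). So $T$ is reached after finitely many operations. At most $m\int_0^Tp\,dt\le5mK$ holds lie in $[0,T]$, and at most $m$ others extend beyond $T$. The number $V$ of visits therefore satisfies

$$V\le6mK. \tag{9}$$

*Part 2: one hold.* Consider a hold $I=[t_0,t_0+h]$ of the index $i$. Let $y,g,w,a_0$ be the values of $y_i,g_i,w_i,a$ at its start. Put

$$\bar b=\frac1h\int_Ib\,dt,\qquad v=y-\bar b,\qquad w^+=w_i(t_0+h)=w+\theta hv,$$

and

$$\alpha=\frac1h\int_I\rho'\,dt\in[0,3\theta],\qquad \beta=\frac{\|w^+\|^2-\|w\|^2}h=\theta\langle w+w^+,v\rangle .$$

Then

$$\beta^2\le8\theta^2\|v\|^2,\qquad \beta\le2\theta\langle w,v\rangle+2\theta^2\|v\|^2,\qquad \frac{\sigma_i(t_0+h)}{\sigma_i(t_0)}=1+\alpha-\beta .$$

Since $-\ln(1+s)\le-s+s^2$ for $s\ge-\frac12$, and since $2\alpha\le\frac12$ and $18\theta\le\frac12$, we obtain

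$$\ln\frac{\sigma_i(t_0)}{\sigma_i(t_0+h)}\le-\alpha+\beta+2\alpha^2+2\beta^2\le-\frac\alpha2+2\theta\langle w,v\rangle+\frac\theta2\|v\|^2. \tag{10}$$

By (5), $2\theta w=g-\theta(y-a_0)$. Moreover,

$$\langle y-a_0,v\rangle=\|v\|^2+\langle\bar b-a_0,v\rangle\ge\tfrac12\|v\|^2-\tfrac12\|\bar b-a_0\|^2 .$$

Hence the last two terms of (10) sum to at most $\langle g,v\rangle+\frac\theta2\|\bar b-a_0\|^2$.

For $t\in I$, the update of $a$ and the inequality $h\le2$ give

$$\|a(t)-a_0\|\le\frac12\int_I\|b-a\|\,dt\le\frac1h\int_I\|b-a\|\,dt .$$

Thus $\|\bar b-a_0\|\le\frac2h\int_I\|b-a\|\,dt$. By the Cauchy–Schwarz inequality, $\|\bar b-a_0\|^2\le\frac4h\int_I\|b-a\|^2dt$. Writing $v=(y-u)+(u-\bar b)$, we conclude that

$$\ln\frac{\sigma_i(t_0)}{\sigma_i(t_0+h)}+\frac\alpha2\le\langle g,y-u\rangle+\frac1h\int_I\big(\langle g,u-b\rangle+2\theta\|b-a\|^2\big)dt. \tag{11}$$

*Part 3: summation.* Sum (11) over all visits and divide by $m$. For each index the logarithms telescope. As $\sigma_i(0)=1$ and $\sigma_i\le\rho(T)$, their total contribution is at least $-\ln\rho(T)$. Since $\rho$ increases only when $p>4$, the terms $\alpha/2$ contribute

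$$\frac12\int p\rho'\,dt\ge2(\rho(T)-1).$$

By (8), $2\theta p\le\frac14$. Therefore

$$2(\rho(T)-1)-\ln\rho(T)\le\frac1m\sum_{\text{visits}}\langle g,y-u\rangle+\int\Big(\langle z,u-b\rangle+\frac14\|b-a\|^2\Big)dt. \tag{12}$$

To bound the sum, let $J$ be the total number of updates (4). Each lowers $\|\zeta-u\|^2$ by at least $\delta^2/4$. Apply Lemma 2.1(2) to each update of $\zeta$ in (5), and telescope over all updates of $\zeta$. Since $\|g\|\le(2\sqrt2+1)\theta<\frac1{10}$ and $V\le6m^2$, this gives

$$\frac1m\sum_{\text{visits}}\langle g,y-u\rangle\le\frac12-\frac{J\delta^2}8+\frac V{200m^2}\le0.53-\frac{J\delta^2}8. \tag{13}$$

To bound the integral, consider one interval and put $a^+=a+\frac\Delta2(b-a)$. Lemma 2.1(1) gives $\langle z,u-b\rangle\le\frac12\langle b-a,u-b\rangle$. Expanding $\|a^+-u\|^2$, we get

$$\Delta\langle z,u-b\rangle\le\frac12\big(\|a-u\|^2-\|a^+-u\|^2\big)-\Big(\frac\Delta2-\frac{\Delta^2}8\Big)\|b-a\|^2 .$$

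The last coefficient is at least $\Delta/4$, because $\Delta\le2$. By telescoping, the integral in (12) is at most $\frac12$. Combining this with (12) and (13),

$$2(\rho(T)-1)-\ln\rho(T)+J\delta^2/8\le1.03. \tag{14}$$

*Part 4: conclusion.* The function $2(\rho-1)-\ln\rho$ is nonnegative on $[1,2]$ and exceeds $1.3$ at $\rho=2$. Hence (14) gives $\rho(T)<2$, so $T=K$. It also gives $J\le9/\delta^2$. The number of evaluations is $V+J$, so (9) proves the first assertion.

Finally, $\bar y_i=\frac1K\int_0^Ky_i\,dt$ lies in $\operatorname{conv}A_i$, and $w_i(K)=\theta K(\bar y_i-\bar\zeta)$. Therefore $\|\bar y_i-\bar\zeta\|\le40\sqrt2/K<57/K$. $\square$

**Corollary 3.4.** *Let $\Phi_1,\dots,\Phi_m$ be quasi-nonexpansive, let $\Omega\neq\emptyset$ and $d(\zeta_0,\Omega)\le R$, and suppose (2) holds on $B(\zeta_0,2R)$.*

(a) *For $0<\varepsilon\le R$, a point $\bar\zeta\in B(\zeta_0,R)$ with $\max_id(\bar\zeta,F(\Phi_i))\le\varepsilon$ can be found deterministically with*
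$$O\Big(\frac{mR}\varepsilon+\frac{R^2}{\gamma^2\varepsilon^2}\Big)$$
*evaluations.*

(b) *If (3) also holds on $B(\zeta_0,2R)$, then restarts of Algorithm 3.2 produce a sequence $\{\zeta_n\}$ with $\|\zeta_n-\zeta^*\|\le2^{1-n}R$ for some $\zeta^*\in\Omega$. Each term costs $O(m\kappa+\kappa^2/\gamma^2)$ evaluations.*

*Proof.* (a) Take $\mathcal E=B(\zeta_0,R)$, $\delta=\gamma\varepsilon/2$ and $K=\lceil228R/\varepsilon\rceil$. By (2), the convex function $d(\cdot,F(\Phi_i))$ is at most $\varepsilon/2$ on $A_i$, and hence on $\operatorname{conv}A_i$. Apply Theorem 3.3 with $D=2R$. This uses (2) only on $\mathcal E$.

(b) Put $R_n=2^{-n}R$ and suppose $d(\zeta_n,\Omega)\le R_n$. Apply the argument of (a) on $B(\zeta_n,R_n)$ with accuracy $R_n/(2\kappa)$, and call the output $\zeta_{n+1}$. Since $\|\zeta_{n+1}-\zeta_n\|\le R_n$, all these balls lie in $B(\zeta_0,2R)$. By (3), $d(\zeta_{n+1},\Omega)\le R_{n+1}$. So $\{\zeta_n\}$ converges to a point $\zeta^*$ of the closed set $\Omega$, and $\|\zeta_n-\zeta^*\|\le2R_n$. $\square$

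We next return to the problem considered in [9].

**Corollary 3.5.** *Let $G$ and $\xi$ be as in Lemma 2.2, and let $\Phi_1,\dots,\Phi_m$ be quasi-nonexpansive. Suppose $VI(Q,G)\cap\Omega$ meets $B(\zeta_0,R)$. On $B(\zeta_0,2R)$, assume (2), the error bound $\|\zeta-\xi\|\ge2\gamma\,d(\zeta,VI(Q,G))$, and linear regularity with constant $\kappa$ of the sets $VI(Q,G),F(\Phi_1),\dots,F(\Phi_m)$. Then, for $0<\varepsilon\le R/2$, a point within $\varepsilon$ of $VI(Q,G)\cap\Omega$ can be found deterministically with*

$$O\big((m\kappa+\kappa^2/\gamma^2)\log(R/\varepsilon)\big)$$

*evaluations of $G$, $P_Q$ and the $\Phi_i$.*

*Proof.* By Lemma 2.2, Corollary 3.4(b) applies to $\Phi_0,\Phi_1,\dots,\Phi_m$. $\square$

For convex functions no error bound is needed. An evaluation now returns the value and one subgradient of one function.

**Corollary 3.6.** *Let $f_1,\dots,f_m:\Sigma\to\mathbb R$ be convex and $M$-Lipschitz, and let $\mathcal E\neq\emptyset$ satisfy (C1). For $0<\varepsilon\le MD$, the function $f=\max_if_i$ can be minimized over $\mathcal E$ to accuracy $\varepsilon$ deterministically with $O(mMD/\varepsilon+M^2D^2/\varepsilon^2)$ evaluations.*

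*Proof.* The minimum $f^*$ is attained, by weak compactness. We maintain an interval $[l,r]$ containing $f^*$ and a point of $\mathcal E$ where $f\le r$. Initially $r=f(\zeta_0)$ and $l=r-MD$, for any $\zeta_0\in\mathcal E$.

Let $\lambda=r-l$ and $c=(l+r)/2$. Define $\Phi_i(\zeta)=\zeta$ if $f_i(\zeta)\le c$. Otherwise put $\Phi_i(\zeta)=\zeta-(f_i(\zeta)-c)s/\|s\|^2$, where $s$ is the returned subgradient.

If $c\ge f^*$, these subgradient projectors satisfy Condition 3.1, and $f_i\le c+M\delta$ on $\operatorname{conv}A_i$. With $\delta=\lambda/(8M)$ and $K=\lceil456MD/\lambda\rceil$, Theorem 3.3 then gives $f(\bar\zeta)\le c+\lambda/4$.

Run the algorithm with these parameters. Abort if a projector is undefined, if $\rho$ reaches $2$, or if the evaluation bound of Theorem 3.3 is exceeded. None of this happens when $c\ge f^*$. If the run finishes, compute $f(\bar\zeta)$ with $m$ evaluations. If $f(\bar\zeta)\le c+\lambda/4$, keep $\bar\zeta$ and replace $r$ by $c+\lambda/4$. In every other case $c<f^*$, and we replace $l$ by $c$.

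Each stage costs $O(mMD/\lambda+M^2D^2/\lambda^2)$ and multiplies $\lambda$ by at most $3/4$. Stop when $\lambda\le\varepsilon$, and sum the geometric series. $\square$

For an average of operators, only the mean square of the deviations has to be controlled. The deadlines can then be dropped, and the order becomes cyclic.

**Algorithm 3.7.** *Let $G_1,\dots,G_m:\mathcal E\to\Sigma$ be bounded in norm by $M>0$. Choose an integer $K\ge1$, put $N=m\lceil K/m\rceil$, and extend the list periodically to $G_1,\dots,G_N$. Start with $\zeta=a_0\in\mathcal E$ and $w_i^0=0$. For $k=1,\dots,K$ perform the following steps.*

**Step 1:** *For $i=1,\dots,N$ in turn, set*

$$y_i^k=\zeta,\qquad g_i^k=\frac DM\,G_i(y_i^k)+w_i^{k-1}+y_i^k-a_{k-1},\qquad \zeta\leftarrow P_{\mathcal E}\Big(y_i^k-\frac{g_i^k}{7N}\Big).$$

**Step 2:** *Set $a_k=\frac1N\sum_iy_i^k$ and $w_i^k=w_i^{k-1}+y_i^k-a_k$.*

*Output $\bar a_K$, where $\bar a_k=\frac1k\sum_{l=1}^ka_l$.*

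**Theorem 3.8.** *Let $\mathcal E\ne\emptyset$ satisfy (C1), let each $G_i$ be monotone and bounded in norm by $M$ on $\mathcal E$, and put $G=\frac1m\sum_iG_i$. Algorithm 3.7 uses at most $K(m+K)$ evaluations, in cyclic order, and*

$$\sup_{u\in\mathcal E}\langle G(u),\bar a_K-u\rangle\le8MD/K .$$

*If each $G_i$ is a selection of subgradients of a convex function $f_i$, and $f=\frac1m\sum_if_i$, then also $f(\bar a_K)-\inf_{\mathcal E}f\le8MD/K$.*

*Proof.* We have $K\le N\le m+K$, and we may assume $D=M=1$. For $u\in\mathcal E$ put

$$W_k^2=\frac1N\sum_i\|w_i^k\|^2,\qquad \Gamma_k(u)=\frac1N\sum_{l\le k}\sum_i\langle G_i(y_i^l),y_i^l-u\rangle .$$

By Step 2, $\sum_iw_i^k=0$ and $\sum_{l\le k}y_i^l=k\bar a_k+w_i^k$. Monotonicity therefore gives

$$\Gamma_k(u)\ge k\langle G(u),\bar a_k-u\rangle-W_k. \tag{15}$$

We prove $W_k\le5$ by induction. Suppose that this holds for all indices below $k$. Then $\frac1N\sum_i\|g_i^l\|^2\le49$ for $l\le k$. Telescoping Lemma 2.1(2) gives

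$$\frac1N\sum_{l\le k}\sum_i\langle g_i^l,y_i^l-u\rangle\le\frac72+\frac{49k}{14N}\le7. \tag{16}$$

Since $g_i^l-G_i(y_i^l)=w_i^l+a_l-a_{l-1}$, we have

$$\begin{aligned}\frac1N\sum_i\langle g_i^l-G_i(y_i^l),y_i^l-u\rangle&=\frac1N\sum_i\langle w_i^l,w_i^l-w_i^{l-1}\rangle+\langle a_l-a_{l-1},a_l-u\rangle\\&\ge\tfrac12\big(W_l^2-W_{l-1}^2\big)+\tfrac12\big(\|a_l-u\|^2-\|a_{l-1}-u\|^2\big).\end{aligned}$$

Summing over $l\le k$ and using (16), we obtain

$$\Gamma_k(u)+\tfrac12W_k^2\le\tfrac{15}2. \tag{17}$$

Taking $u=\bar a_k$ in (15) and (17) gives $(W_k-1)^2\le16$. This completes the induction.

Now (17) yields

$$\Gamma_K(u)+W_K\le\tfrac{15}2+W_K-\tfrac12W_K^2\le8,$$

and the gap estimate follows from (15). For subgradients, the subgradient inequalities at $y_i^l$ and at $\bar a_K$ give

$$\Gamma_K(u)\ge\frac1N\sum_{l,i}\big(f_i(y_i^l)-f_i(u)\big)\ge K\big(f(\bar a_K)-f(u)\big)-W_K .$$

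This proves the last assertion. $\square$

**Remark 3.2.** Theorem 3.8 minimizes an average with $O(mMD/\varepsilon+M^2D^2/\varepsilon^2)$ subgradients when $\varepsilon\le MD$. For $\varepsilon\le MD/m$, this is the order that random sampling achieves in expectation. On a ball of sufficiently high dimension, with $m\ge2$ and $\varepsilon/(MD)$ below an absolute constant, every deterministic method needs a constant times $mMD/\varepsilon$ evaluations [14, Theorem 1]. It also needs a constant times $M^2D^2/\varepsilon^2$, even when all the $f_i$ coincide [8]. So the bound is optimal.

## 4. Examples

In this section $\Sigma$ is infinite-dimensional, $0<\gamma\le1$ and $\kappa\ge8$. Fix a deterministic method that makes at most $N$ evaluations. By adding unused evaluations, we may assume that it makes exactly $N$. We build two families while answering its queries. The first adapts the delaying argument of [14], and the second the resisting oracle of [8].

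Both use a number $q\in(0,1)$ and an orthonormal sequence $v_1,v_2,\dots$. Put

$$c_j=R\sqrt{1-q^2}\,q^{j-1},\qquad e_j(\zeta)=\langle\zeta,v_j\rangle-c_j,\qquad e=(e_j)_{j\ge1}\in\ell^2 .$$

Then $\|e(0)\|=R$, and

$$\|e(\zeta)\|\ge Rq^k\quad\text{whenever }\zeta\perp v_j\text{ for all }j>k. \tag{18}$$

**Example 4.1.** Let $m\ge4$, $r=\lfloor m/4\rfloor\ge m/7$ and $q=1-4/\kappa$. Define the affine functions

$$\ell_1=e_1,\qquad \ell_j(\zeta)=e_j(\zeta)-qe_{j-1}(\zeta)=\langle\zeta,v_j-qv_{j-1}\rangle\quad(j\ge2).$$

For each $j$, let $S_j\subset\{1,\dots,m\}$ consist of at least $r$ indices of the same parity as $j$. Let $\Phi_i$ be the projection onto

$$C_i=\{\zeta:\ell_j(\zeta)=0\text{ for all }j\text{ with }i\in S_j\}.$$

Then (2) holds, $\Omega=\{e=0\}$ and $d(\zeta,\Omega)=\|e(\zeta)\|$. The normals of the equations defining $C_i$ are mutually orthogonal, with squared norms at most $2$. Hence

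$$\max_id(\zeta,C_i)^2\ge\frac1m\sum_id(\zeta,C_i)^2\ge\frac r{2m}\sum_j\ell_j(\zeta)^2\ge\frac{(1-q)^2}{14}\|e(\zeta)\|^2,$$

which gives (3).

Divide the queries into $k=\lceil N/r\rceil$ consecutive rounds of at most $r$ queries. In round $j$, answer a query to $\Phi_i$ by projecting onto those of its equations that have index below $j$. At the end of the round, let $S_j$ consist of the indices of the parity of $j$ that were not queried in this round. There are at least $\lfloor m/2\rfloor-r\ge r$ of them. Then choose $v_j$ orthogonal to the earlier $v_l$ and to all points queried so far. Once the output $\hat\zeta$ is known, choose $v_j$, $j>k$, orthogonal also to $\hat\zeta$, and take any admissible sets $S_j$, $j>k$.

A point queried in round $j$ satisfies $\ell_l=0$ for all $l>j$, and the queried index is not in $S_j$. As the normals are orthogonal, every answer agrees with the final family. By (18), and since $1-s\ge e^{-2s}$ on $[0,\frac12]$,

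$$d(\hat\zeta,\Omega)\ge Rq^{1+7N/m}\ge\frac R2\exp\Big(-\frac{56N}{m\kappa}\Big). \tag{19}$$

**Example 4.2.** Let $m\ge2$ and $1-q^2=16\gamma^2/\kappa^2$. Fix a unit vector $v_0$, to which all the other $v_j$ will be orthogonal, and put $s(\zeta)=\langle\zeta,v_0\rangle$. Define the convex $1$-Lipschitz functions

$$\varphi_J=\Big((1-q^2)\sum_{j<J}e_j^2+e_J^2\Big)^{1/2}\quad(J\ge1),\qquad\varphi_\infty=\sqrt{1-q^2}\,\|e\|.$$

Since $\varphi_J\to\varphi_\infty$ pointwise, the maximum $\varphi=\max_{1\le J\le\infty}\varphi_J$ is attained at every point. Let

$$C_1=\{\varphi\le\gamma s\},\qquad C_2=\{s\le0\}.$$

Take $\Phi_2=P_{C_2}$, and let $\Phi_i$ be the identity for $i\ge3$. Let $\Phi_1$ be the identity on $C_1$. For $\zeta\notin C_1$, let $J$ be the least maximizing index and put

$$\nu=\varphi(\zeta)-\gamma s(\zeta)>0,\qquad n=\nabla\varphi_J(\zeta)-\gamma v_0,\qquad\Phi_1(\zeta)=\zeta-\frac{2\nu n}{\|n\|^2}.$$

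Here $\nabla\varphi_J(\zeta)$ is read as $0$ if $\varphi_J(\zeta)=0$. It is orthogonal to $v_0$, so $\gamma\le\|n\|\le\sqrt2$.

The point $\Phi_1(\zeta)$ is the reflection of $\zeta$ in the boundary of the half-space $\{\eta:\nu+\langle n,\eta-\zeta\rangle\le0\}$, which contains $C_1$ but not $\zeta$. Thus $\Phi_1$ is quasi-nonexpansive and $F(\Phi_1)=C_1$. Since $\zeta+(\nu/\gamma)v_0\in C_1$,

$$\|\zeta-\Phi_1(\zeta)\|\ge\nu\ge\gamma\,d(\zeta,C_1),$$

and (2) holds. Also $\Omega=\{s=0,\ e=0\}$, so $d(0,\Omega)=R$.

To check (3), let $d=\max\{d(\zeta,C_1),d(\zeta,C_2)\}$ and $\eta=P_{C_1}\zeta$. Then $0\le s(\eta)\le2d$. The inequality $\varphi_\infty(\eta)\le\gamma s(\eta)$ gives $\|e(\eta)\|\le\kappa s(\eta)/4$. Hence

$$d(\zeta,\Omega)\le d+s(\eta)+\|e(\eta)\|\le(3+\kappa/2)d\le\kappa d .$$

When the $k$th query is made, choose $v_k$ orthogonal to $v_0,\dots,v_{k-1}$ and to the first $k$ queried points. Choose $v_j$, $j>N$, orthogonal to all queried points and to the output $\hat\zeta$. At the $k$th queried point, for $J\ge k$,

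$$\varphi_{J+1}^2-\varphi_J^2=c_{J+1}^2-q^2c_J^2=0 .$$

So the least maximizing index is at most $k$, and the answer is determined by $v_0,\dots,v_k$. The construction is therefore consistent, and (18) gives

$$d(\hat\zeta,\Omega)\ge Rq^N\ge R\exp\Big(-\frac{16\gamma^2N}{\kappa^2}\Big). \tag{20}$$

**Theorem 4.3.** *Let $\Sigma$ be infinite-dimensional, $m\ge2$, $0<\gamma\le1$, $\kappa\ge8$ and $R>0$. For every deterministic method making at most $N$ evaluations, there are quasi-nonexpansive mappings $\Phi_1,\dots,\Phi_m$ satisfying (2) and (3) on $\Sigma$, with $d(0,\Omega)=R$, for which the output satisfies*

$$d(\hat\zeta,\Omega)\ge\frac R2\exp\Big(-\frac{112N}{m\kappa+\kappa^2/\gamma^2}\Big). \tag{21}$$

*Consequently, for $\varepsilon\le R/32$, both parts of Corollary 3.4 give the optimal number of evaluations for accuracy $\varepsilon$, up to absolute constants.*

*Proof.* If $m\kappa\ge\kappa^2/\gamma^2$, then $m\ge8$ and (19) gives (21). Otherwise use (20).

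By (21), guaranteeing $d(\hat\zeta,\Omega)\le\varepsilon$ requires

$$N\ge\frac1{112}\Big(m\kappa+\frac{\kappa^2}{\gamma^2}\Big)\ln\frac R{2\varepsilon},$$

which matches part (b). For part (a), choose $\kappa=R/(4\varepsilon)\ge8$. By (3), a point within $\varepsilon$ of every $F(\Phi_i)$ is within $R/4$ of $\Omega$. Thus (21) forces

$$N\ge\frac{\ln2}{112}\Big(\frac{mR}{4\varepsilon}+\frac{R^2}{16\gamma^2\varepsilon^2}\Big).\qquad\square$$

**Remark 4.1.** Corollary 3.6 is also optimal, in infinite dimension and for $\varepsilon/(MD)$ below an absolute constant. In Example 4.1, take $\mathcal E=B(0,R)$, $f_i=M\,d(\cdot,C_i)$ and $\kappa=MR/(4\varepsilon)$. The projection onto $C_i$ determines the value and a subgradient of $f_i$. Hence (19) gives a lower bound of order $mMR/\varepsilon$ for $m\ge4$. The bound of order $M^2R^2/\varepsilon^2$ from [8] supplies the other term and covers $m<4$.

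## Conclusion

We have determined, up to absolute constants, the dimension-free deterministic evaluation complexity of the common fixed point problem for quasi-nonexpansive mappings with a linear error bound, in the parameter range of Theorem 4.3. The number of mappings multiplies only the term of order $1/\varepsilon$. So when $m\le R/(\gamma^2\varepsilon)$, a family of $m$ mappings has the same worst-case order of cost as a family of two. The same approach gives optimal deterministic methods for averages and maxima of Lipschitz convex functions. Our methods need the problem constants and store a number of vectors that grows with $m$ and $1/\varepsilon$. We do not know whether the same bounds can be reached with a bounded number of stored vectors, as in inertial methods.

## References

[1] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, *Stochastic bias-reduced gradient methods*, Adv. Neural Inf. Process. Syst. **34** (2021).

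[2] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. **41** (2012), 1704–1721.

[3] H. H. Bauschke and J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev. **38** (1996), 367–426.

[4] A. Cegielski, S. Reich, and R. Zalas, *Regular sequences of quasi-nonexpansive operators and their applications*, SIAM J. Optim. **28** (2018), 1508–1532.

[5] J. Gaitonde and E. Mossel, *Comparison theorems for the mixing times of systematic and random scan dynamics*, arXiv:2410.11136.

[6] G. Lan, S. Lee, and Y. Zhou, *Communication-efficient algorithms for decentralized and stochastic optimization*, Math. Program. **180** (2020), 237–284.

[7] A. Nedić and D. P. Bertsekas, *Incremental subgradient methods for nondifferentiable optimization*, SIAM J. Optim. **12** (2001), 109–138.

[8] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York (1983).

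[9] P. Patel and R. Shukla, *A double inertial extragradient method for finite families of mappings and its application to variational inequalities*, Korean J. Math. **34** (2026), 409–422.

[10] W. Singh and S. Chandok, *Mann-type extragradient algorithm for solving variational inequality and fixed point problems*, Comput. Appl. Math. **43** (2024), Paper No. 259.

[11] J. E. Spingarn, *Partial inverse of a monotone operator*, Appl. Math. Optim. **10** (1983), 247–265.

[12] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, Math. Program. **185** (2021), 487–520.

[13] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.

[14] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst. **29** (2016).

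[15] M. Zinkevich, *Online convex programming and generalized infinitesimal gradient ascent*, Proc. 20th Int. Conf. Machine Learning (2003), 928–936.
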